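# Progressive Lévy Path Sampling for Closed-Loop Optimal Control Design without an Open-Loop Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised methods for closed-loop optimal control rely on an open-loop solver to produce optimal paths, and this solver dominates their cost. We prove that for smooth deterministic problems the solver is not needed. Suppose that a finite class $\mathcal G$ of functions, smooth and strongly convex in the current control, contains an inverse-polynomially accurate approximation of the optimal advantage function. We propose Progressive Lévy Path Sampling (PLPS), which observes only the states and total costs of its own slightly perturbed rollouts. After $O(\log|\mathcal G|/\delta)$ rollouts, it returns a controller that is $\varepsilon$-optimal with probability $1-\delta$. This count does not depend on the horizon or the dimension, and it matches the known rate for imitating an exact expert. No stability, controllability, coverage or eluder-dimension condition is assumed. Two lower bounds complete the result. Without a hypothesis class, every open-loop solver needs exponentially many model evaluations in the horizon, even for smooth problems whose only stationary point is the optimum. Moreover, the smoothness requirement is sharp: any Hölder bound on the Hessians suffices, while bounded Hessians do not.

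**Keywords:** Closed-loop optimal control, Adaptive sampling, Heavy-tailed exploration, Oracle complexity.

## 1 Introduction

An optimal control problem can be solved in two senses. An open-loop solution is a control sequence for one initial state. A closed-loop solution is a feedback law that serves many initial states. The first task is usually regarded as the easy one, and it is often used as a subroutine for the second.

Neural network methods for the second task fall into two groups. Direct policy search [4] needs only a simulator, but it can stall at poor controllers on long horizons. Supervised methods [1, 2] fit a network to optimal paths computed by an open-loop solver. They must deal with *distribution mismatch*: the learned controller visits states that the optimal paths do not.

Zhang, Long, Hu, E and Han [1] address the mismatch with Progressive Optimal Path Sampling (POPS), which restarts the solver from states reached by the current controller. Their approach assumes that optimal controls are unique and that the network can represent the solution. They report that generating optimal paths is the most expensive step. Their theory covers a scalar linear-quadratic problem, and they ask for an analysis beyond it.

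This paper determines what quantitative forms of these two assumptions are worth for general nonlinear dynamics. Uniqueness and smoothness alone do not make the open-loop problem tractable. Together with representability, they make the closed-loop problem learnable from very few rollouts, with no solver at all.

The main contributions are as follows.

- We propose PLPS and prove that it needs $O(\log|\mathcal G|/\delta)$ rollouts, for arbitrary deterministic dynamics and with inverse-polynomial approximation error (Theorem 1). For smooth value networks with $p$ parameters, this is $\tilde O(p/\delta)$ (Corollary 1).
- We construct smooth control-affine problems without spurious stationary points on which every open-loop solver needs $\Omega(2^{T/2})$ model evaluations, where $T$ is the horizon (Theorem 2).
- We show that Theorem 1 fails exponentially if Hölder continuity of the Hessians is weakened to boundedness (Theorem 3).

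## 2 Preliminary

### 2.1 Open-loop and Closed-loop Optimal Control

We consider the deterministic discrete-time problem
$$x_{t+1}=f_t(x_t,u_t),\qquad J=\sum_{t=0}^{T-1}L_t(x_t,u_t)+M(x_T),$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_0\sim\mu_0$. All functions are measurable, and the optimal cost-to-go $V(t,x)$ is finite. The *optimal advantage* is
$$A^*(t,x,u)=L_t(x,u)+V(t+1,f_t(x,u))-V(t,x).$$
By telescoping, every control sequence satisfies
$$J=V(0,x_0)+\sum_{t=0}^{T-1}A^*(t,x_t,u_t).\tag{1}$$
We write $J(\pi;x_0)$ for the cost of a feedback $\pi$. A control is *$\varepsilon$-optimal* if its cost is at most $V(0,x_0)+\varepsilon$.

We use two kinds of access to the problem. A *rollout* applies a feedback from an initial state and returns the visited states and the total cost. A *model evaluation* returns the dynamics and the cost, with all derivatives and for all $u$, at any chosen pair $(t,x)$. One rollout can be simulated by $T+1$ evaluations. Our algorithm uses rollouts, and our lower bounds allow evaluations.

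### 2.2 The Hypothesis Class

Let $\mathcal G$ be a finite set of at least two *candidates* $A_g(t,x,u)$. From now on, $\nabla$ acts on $u$. Given $\Lambda\ge1$ and $\gamma\in(0,1]$, we call $\mathcal G$ *admissible* if every function $A=A_g(t,x,\cdot)$ satisfies:

- **(A1)** $\min A=0$, $\ |\nabla A(0)|\le\Lambda$, and $\Lambda^{-1}I\preceq\nabla^2A\preceq\Lambda I$.
- **(A2)** $\|\nabla^2A(u)-\nabla^2A(u')\|\le\Lambda|u-u'|^\gamma$ for all $u,u'$.

We call $\mathcal G$ *$\eta$-accurate* if some $g_*\in\mathcal G$ satisfies $|A_{g_*}-A^*|\le\eta$ for all $t$, all $x$ and all $|u|\le\Lambda^2+1$.

Condition (A1) is a quantitative form of uniqueness. It concerns one control at a time and does not make $J$ convex. It holds automatically for smooth value networks when a control-affine system with quadratic control cost is discretized with a small step (Corollary 1). It implies
$$\frac{|\nabla A(u)|^2}{2\Lambda}\le A(u)\le\frac{\Lambda|\nabla A(u)|^2}{2}.\tag{2}$$
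Nothing is assumed about the dependence on $x$. Throughout, $c$ and $C$ denote positive universal constants.

## 3 Proposed Method: Progressive Lévy Path Sampling

PLPS keeps the exploration–labeling–training loop of POPS and changes the labels. For a rollout and a candidate $g$, define
$$Z_g=J-\sum_{t=0}^{T-1}A_g(t,x_t,u_t).$$
By (1), the correct candidate gives $Z_g=V(0,x_0)$ whatever controls were applied. We can therefore discard any candidate whose $Z_g$ differs between two rollouts from the same initial state. The difficulty is to choose rollouts on which *many* candidates fail. PLPS makes two choices for this purpose.

The first choice is the controller. Given an ensemble $g_1,\dots,g_K$ and a small $\omega>0$, we use a kind of geometric median:
$$\hat u(t,x)\in\operatorname*{arg\,min}_u\ \sum_{i=1}^K\sqrt{A_{g_i}(t,x,u)+\omega^2}.\tag{3}$$
At this control, either most members have almost zero gradient or the members disagree about the gradient.

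The second choice is the perturbation. Let $S$ be symmetric $\frac12$-stable, so that $\mathbb Ee^{i\lambda S}=e^{-|\lambda|^{1/2}}$. Let $\bar S$ be $S$ conditioned on $|S|\le16T^2$, and let $\theta$ be an independent uniform unit vector in $\mathbb R^m$. For a small $\rho>0$, put
$$\xi=h\bar S\theta,\qquad h=\frac{\rho}{16T^2},\qquad\text{so that }|\xi|\le\rho.\tag{4}$$

**Algorithm 1** (Progressive Lévy Path Sampling)

1. **Input:** $\mu_0$, $\mathcal G$, and parameters $N,K,\rho,\omega$. Set $\mathcal S_1=\mathcal G$.
2. **For** $k=1,\dots,N$:
   - For each $t$, draw a fresh ensemble of $K$ independent uniform members of $\mathcal S_k$, and define $\hat u(t,\cdot)$ by (3).
   - Draw independent $\xi_0,\dots,\xi_{T-1}$ from (4). Set $\pi_k(t,x)=\hat u(t,x)+\xi_t$.
   - Draw $x_0\sim\mu_0$. Roll out both $\hat u$ and $\pi_k$ from $x_0$. *(Exploration)*
   - Record the two total costs, which define $Z^0_g$ and $Z_g$ respectively. *(Labeling)*
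   - Set $\mathcal S_{k+1}=\{g\in\mathcal S_k:|Z_g-Z_g^0|\le2\omega^2\}$. *(Training)*
3. **Output:** $\pi=\pi_k$ for a uniformly random $k\le N$.

The output is a deterministic feedback built from $KT$ candidates.

The method works for the following reason. Consider the last time at which the controller makes a significant error. A constant fraction of the candidates have the wrong gradient there, so the perturbation creates a discrepancy in their $Z_g$. Later steps could cancel this discrepancy, because later states depend on the perturbation in an arbitrary way. Heavy tails prevent the cancellation: a $\frac12$-stable process on the line is transient, and it is unlikely to come very close to a given point even when its step sizes are chosen adversarially.

## 4 Related Work

**Learning from optimal paths.** POPS [1] and DAgger [5] correct distribution mismatch by querying an expert. With an exactly realizable deterministic expert, behavior cloning from $N$ paths has error $O(\log|\Pi|/N)$ for a policy class $\Pi$, independently of the horizon [6]. With continuous actions, small errors can instead compound exponentially [7]. Action chunking and noise injection prevent this under stability assumptions [8]. All of these results require an expert.

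**Learning from costs.** Polynomial guarantees with general value classes usually require further structure, such as small eluder dimension [9, 10] or Bellman rank [11]. Representability alone is insufficient, even for deterministic transitions [12, 13, 14]. Theorem 1 replaces such structure by curvature and smoothness in the current control.

The closest earlier result is due to Dong, Yang and Ma [15]. They combine third-order smoothness with online learning to find *local* optima in deterministic bandits and in model-based control, without an eluder condition. For concave bandits their optimum is global, which anticipates the case $T=1$ of Theorem 1. Their multistep result assumes regularity of the values of the policies being searched, and such constants can grow exponentially with $T$. To our knowledge, no earlier work gives global optimality with polynomial horizon dependence under (A1)–(A2) alone.

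**Open-loop solvers.** Marching and warm-start methods are surveyed in [3]. Global convergence is known for surjective linearized dynamics with strongly convex costs [16]. Descent methods can be exponentially slow on functions with a single stationary point [17]. Theorem 2 applies to all algorithms.

**Borrowed ideas.** The statistic $Z_g$ is a deterministic relative of the deep BSDE and log-variance losses [18, 19]. Discarding a constant fraction of the candidates is the halving principle [20]. Heavy-tailed exploration has been used empirically [21]. The inequality behind Lemma 1 is the classical superharmonicity of the Riesz kernel [22]. The lower bounds use hidden random directions as in [23], and Theorem 3 uses geometric decay as in [14].

## 5 Theoretical Analysis

Given $\varepsilon,\delta\in(0,1)$ and a sufficiently small universal constant $c$, set
$$\rho=\Big(\frac{c\,\varepsilon\,\delta^8}{m\,\Lambda^{10}\,T^{14}}\Big)^{1/\gamma},\qquad \omega=\rho^{1+\gamma/2},\qquad \eta=\frac{\omega^2}{T},\tag{5}$$
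and
$$K=\Big\lceil30\Lambda\Big(m\ln\frac{5\Lambda^3}{\omega}+\ln\frac{4T}{\delta}\Big)\Big\rceil.$$
For fixed $\gamma$, the tolerance $\eta$ is inverse-polynomial in $m,\Lambda,T,1/\varepsilon$ and $1/\delta$. It does not depend on $n$ or on $|\mathcal G|$.

**Theorem 1.** *Let $\mathcal G$ be admissible and $\eta$-accurate, and let*
$$N=\Big\lceil\frac{20\Lambda\ln|\mathcal G|}{\delta}\Big\rceil.$$
*Then Algorithm 1 uses $2N$ rollouts, and its output satisfies*
$$\mathbb P\big(J(\pi;x)-V(0,x)>\varepsilon\big)\le\delta.$$
*The probability is over the algorithm and an independent $x\sim\mu_0$.*

The proof is in Appendix A. The theorem applies to value networks as follows.

**Corollary 1.** *Let $f_t=x+\Delta(a_t(x)+B_t(x)u)$ and $L_t=\Delta(\ell_t(x)+|u|^2/2)$. Let $V_\vartheta(t,x)$ be networks indexed by a subset of the unit ball of $\mathbb R^p$, with $\sup|V_\vartheta-V_{\vartheta'}|\le R_1|\vartheta-\vartheta'|$ and $R_1\ge1$. Suppose that $B_t$ and the first three $x$-derivatives of each $V_\vartheta$ have norm at most $R\ge1$, and that $\Delta\le1/(2R^3)$. Define $\eta$ by (5) with $\Lambda=2R^2$ and $\gamma=1$.*

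*If $\sup|V_\vartheta-V|\le\Delta\eta/4$ for some $\vartheta$, then the conclusion of Theorem 1 holds after*
$$O\Big(\frac{R^2p}{\delta}\log\frac{RR_1mT}{\Delta\varepsilon\delta}\Big)$$
*rollouts, with one model evaluation at each visited state.*

*Proof.* Divide all costs by $\Delta$. Put $Q_\vartheta=(L_t+V_\vartheta(t+1,f_t))/\Delta$ and $A_\vartheta=Q_\vartheta-\min_uQ_\vartheta$. The Hessian of $Q_\vartheta$ is within $\Delta R^3\le\frac12$ of $I$. Its gradient at $0$ has norm at most $R^2$, and its third derivative has norm at most $\Delta^2R^4\le1$. So these candidates are admissible.

Let $\mathcal G$ be a $\Delta\eta/(4R_1)$-net of the parameter set, of size at most $(1+8R_1/(\Delta\eta))^p$. One of its networks is within $\Delta\eta/2$ of $V$, so its advantage is within $\eta$ of the rescaled $A^*$. Apply Theorem 1. ∎

One might suspect that (A1)–(A2) already make the open-loop problem easy. The next theorem shows that they do not.

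**Theorem 2.** *There are universal constants $\Lambda,\varepsilon_0>0$ with the following property. For every $T\ge3$, there are an integer $D\ge2^{T/2-1}$ and a family of problems with $n,m\le CT$, $f_t=a_t(x)+Bu$ and $L_t=\ell_t(x)+|u|^2/2$, such that:*

1. ***Regularity:*** *The data $a_t,\ell_t,M$, the value function and the optimal feedback have derivatives of orders one to three bounded by $\Lambda$. The advantage $A^*$ satisfies (A1)–(A2) with $\gamma=1$. From every initial state, the optimal control is the only stationary point of $J$.*
2. ***Hardness:*** *Every randomized algorithm making fewer than $D/7$ model evaluations fails, on some problem of the family and with probability at least $0.9$, to output an $\varepsilon_0$-optimal control for a given initial state. This remains true if the algorithm is also given an admissible class that contains $A^*$ and satisfies $\ln|\mathcal G|\le CTD$.*

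Thus a solver that sees only the model cannot, in general, supply even one label at polynomial cost. The last sentence of the theorem also shows that the linear dependence on $\ln|\mathcal G|$ in Theorem 1 cannot be improved in general by more than a factor $O(T^2)$.

Theorem 1 allows every $\gamma>0$. At $\gamma=0$, it fails even with exponentially small approximation error.

**Theorem 3.** *There are universal constants $c,\varepsilon_0>0$ with the following property. For all $m$ and $T$, there are a family of problems and a class of at most $2^{mT}$ candidates that satisfies (A1) with $\Lambda=2$ and is $4^{-T}$-accurate for each problem. Every randomized algorithm making at most $e^{cm}/(20T)-1$ model evaluations fails, on some problem of the family and with probability at least $0.9$, to output an $\varepsilon_0$-optimal control.*

Theorems 2 and 3 are proved in Appendix B.

## 6 Conclusion and Future Work

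For smooth deterministic problems with an accurate hypothesis class, the costs of perturbed rollouts give the same learning rate as demonstrations by an exact expert. Without the class, the same kind of problem can be exponentially hard for every open-loop solver.

The result has several limits. It counts rollouts and not training time: PLPS must sample candidates consistent with the data, which may be computationally hard for neural networks. The tolerance (5) is polynomial, but its exponents are large and have not been optimized. The class must represent the value or the advantage, and it is open whether a class of feedback laws is enough. Continuous time, constraints and stochastic dynamics are not covered.

## Appendix A. Proof of Theorem 1

### A.1 The Perturbation

**Lemma 1.** *Let $\xi$ have the law (4). Every real polynomial $q$ of degree at most two on $\mathbb R^m$ satisfies*
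$$\mathbb E|q(\xi)|^{-1/4}\le\Big(1+\frac1T\Big)|q(0)|^{-1/4},\qquad \mathbb E|q(\xi)|^{-1/4}\le C\Big(\frac{\sqrt m}{h|\nabla q(0)|}\Big)^{1/4}.$$

*Proof.* The density $\varphi$ of $S$ is even and bounded. The associated Lévy process has densities $\varphi_s(y)=s^{-2}\varphi(y/s^2)$. A change of variables gives
$$\int_0^\infty\varphi_s(y)\,ds=c_0|y|^{-1/2},\qquad c_0=\frac12\int_0^\infty r^{-1/2}\varphi(r)\,dr\in(0,\infty).$$
By the semigroup property, for real $y$,
$$\mathbb E|S-y|^{-1/2}=c_0^{-1}\int_1^\infty\varphi_s(y)\,ds\le\min\{|y|^{-1/2},C\}.$$
For complex $z\ne0$, we have both $|S-z|\ge|z|\,|1-S\operatorname{Re}(1/z)|$ and $|S-z|\ge|S-\operatorname{Re}z|$. Hence
$$\mathbb E|S-z|^{-1/2}\le\min\{|z|^{-1/2},C\}\qquad\text{for all }z\in\mathbb C.\tag{6}$$

Let $p(r)=a(r-z_1)(r-z_2)$. By Cauchy–Schwarz and (6), $\mathbb E|p(S)|^{-1/4}$ is at most
$$|az_1z_2|^{-1/4}=|p(0)|^{-1/4},$$
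and it is also at most
$$C\big(|a|(1+|z_1|)(1+|z_2|)\big)^{-1/4}\le C|p'(0)|^{-1/4}.$$
For degree one, the same bounds follow from (6) and Jensen's inequality. For degree zero, they are trivial.

The standard tail bound by the characteristic function gives
$$\mathbb P(|S|>r)\le\frac r2\int_{-2/r}^{2/r}\big(1-e^{-|\lambda|^{1/2}}\big)\,d\lambda\le\frac2{\sqrt r}.$$
Replacing $S$ by $\bar S$ therefore multiplies the two bounds by at most $(1-\frac1{2T})^{-1}\le1+\frac1T$.

Finally, apply these bounds to $p(r)=q(hr\theta)$ and average over $\theta$. For the second inequality, write a standard Gaussian vector as $X=|X|\theta$. Independence of $|X|$ and $\theta$, together with Jensen's inequality, gives
$$\mathbb E|\theta_1|^{-1/4}=\frac{\mathbb E|X_1|^{-1/4}}{\mathbb E|X|^{-1/4}}\le Cm^{1/8}.\qquad∎$$

The factor $1+1/T$ is the reason for using heavy tails. With Gaussian noise it would be a constant larger than one, and the next proof would lose an exponential factor.

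**Lemma 2.** *Let $(\mathcal F_t)$ be a filtration, and let $b>0$. Suppose that $\xi_t$ has the law (4), is $\mathcal F_{t+1}$-measurable and is independent of $\mathcal F_t$. Let $W_t\in\mathbb R$ and the polynomial $q_t$ of degree at most two be $\mathcal F_t$-measurable, with*
$$|W_{t+1}-W_t-q_t(\xi_t)|\le b\qquad(0\le t<T).$$
*For $0\le s<T$, let $\mathcal E_s$ be the event*
$$|\nabla q_s(0)|>\omega,\qquad |q_t(0)|\le b\ \text{ for all }s<t<T,\qquad |W_T|\le b.$$
*Then $\mathbb P(\mathcal E_s)\le C\big(Tb\sqrt m/(h\omega)\big)^{1/4}$.*

*Proof.* For $s<t\le T$, let $I_t$ be the indicator that $|\nabla q_s(0)|>\omega$ and $|q_j(0)|\le b$ for all $s<j<t$. It is $\mathcal F_{t-1}$-measurable. Put
$$Y_t=I_t\,\big(|W_t|+2b(t-s)\big)^{-1/4}.$$
Since $|W_{s+1}|+2b\ge|W_s+q_s(\xi_s)|$, the second inequality of Lemma 1 gives
$$\mathbb EY_{s+1}\le C\big(\sqrt m/(h\omega)\big)^{1/4}.$$

Now let $s<t<T$. Put $w=W_t+2b(t-s)\operatorname{sgn}W_t$, with $\operatorname{sgn}0=1$. On the event $I_{t+1}=1$,
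$$|w+q_t(\xi_t)-q_t(0)|\le|W_{t+1}|+2b(t+1-s).$$
The polynomial on the left equals $w$ at the origin. The first inequality of Lemma 1 therefore gives
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+1/T)\,I_{t+1}|w|^{-1/4}\le(1+1/T)\,Y_t.$$
Hence $\mathbb EY_T\le e\,\mathbb EY_{s+1}$. On $\mathcal E_s$, we have $Y_T\ge((2T+1)b)^{-1/4}$. Markov's inequality finishes the proof. ∎

### A.2 The Ensemble Controller

Write $A_*=A_{g_*}$ for the accurate candidate. At a fixed pair $(t,x)$, put
$$d_g(u)=|\nabla A_g(u)-\nabla A_*(u)|.$$

**Lemma 3.** *Fix $(t,x)$ and a nonempty set $\mathcal S\subseteq\mathcal G$. Draw $K$ independent uniform members of $\mathcal S$, and define $\hat u$ by (3). With probability at least $1-\delta/(4T)$, the following implication holds. If $|\nabla A_*(\hat u)|>4\omega$, then $d_g(\hat u)>\omega$ for at least a fraction $1/(10\Lambda)$ of $\mathcal S$.*

*Proof.* Let $\alpha=1/(5\Lambda)$. Stationarity in (3) gives
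$$\sum_{i=1}^K\frac{\nabla A_{g_i}(\hat u)}{\sqrt{A_{g_i}(\hat u)+\omega^2}}=0.\tag{7}$$
By (A1), $\nabla A_g(u)\cdot u\ge|u|^2/\Lambda-\Lambda|u|$. Taking the inner product of (7) with $\hat u$ shows that $|\hat u|\le\Lambda^2$.

Put $w=\nabla A_*(\hat u)$, and suppose that $|w|>4\omega$. By (2), every term of (7) has norm at most $\sqrt{2\Lambda}$. If $d_{g_i}(\hat u)\le2\omega$, the component of the $i$-th term in the direction of $w$ is at least
$$\frac{|w|/2}{\sqrt{9\Lambda|w|^2/8+|w|^2/16}}\ge\frac{0.45}{\sqrt\Lambda}.$$
Since $0.45(1-\alpha)/\sqrt\Lambda>\alpha\sqrt{2\Lambda}$, equation (7) forces more than $\alpha K$ members to satisfy $d_{g_i}(\hat u)>2\omega$.

It remains to pass from the ensemble to $\mathcal S$. Each $d_g$ is $\Lambda$-Lipschitz. Take an $\omega/(2\Lambda)$-net of the ball of radius $\Lambda^2$ with at most $(5\Lambda^3/\omega)^m$ points. Call a net point $u'$ *light* if $d_g(u')>3\omega/2$ for at most a fraction $\alpha/2$ of $\mathcal S$.

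At a light point, Chernoff's bound shows that $\alpha K$ or more members satisfy this inequality with probability at most $e^{-\alpha K/6}$. By the choice of $K$, with probability at least $1-\delta/(4T)$ this happens at no light point.

The net point $u'$ nearest to $\hat u$ has more than $\alpha K$ members with $d_{g_i}(u')>3\omega/2$. On the event above, it is therefore not light. By the Lipschitz bound, $d_g(\hat u)>\omega$ for more than a fraction $\alpha/2$ of $\mathcal S$. ∎

### A.3 Completion of the Proof

**The accurate candidate survives.** All applied controls have norm at most $\Lambda^2+1$. By (1), both $Z_{g_*}$ and $Z^0_{g_*}$ are within $T\eta=\omega^2$ of $V(0,x_0)$. So $g_*$ is never discarded.

**A round without errors is near-optimal.** Fix a round $k$. Let $x_t$ be the states of the perturbed rollout, and put $\hat u_t=\hat u(t,x_t)$. Call $t$ an *error time* if
$$|\nabla A_*(t,x_t,\hat u_t)|>4\omega.$$
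Let $\mathcal B_k$ be the event that an error time exists. Outside $\mathcal B_k$, equations (1), (2) and (5) give
$$J(\pi_k;x_0)-V(0,x_0)\le T\Big(\eta+\frac\Lambda2(4\omega+\Lambda\rho)^2\Big)\le14\Lambda^3T\rho^2\le\varepsilon.\tag{8}$$

**A round with an error discards many candidates.** Condition on the earlier rounds. Let $\mathcal F_t$ be generated by $x_0$, all ensembles of the current round, and $\xi_0,\dots,\xi_{t-1}$. For $g\in\mathcal S_k$, define
$$W_0=Z^0_g-Z^0_{g_*},\qquad W_{t+1}=W_t+(A_g-A_*)(t,x_t,\hat u_t+\xi_t).$$
The unperturbed rollout is $\mathcal F_0$-measurable, so $W_t$ is adapted. Moreover,
$$W_T=(Z_{g_*}-Z^0_{g_*})-(Z_g-Z^0_g).$$
Hence $|W_T|\le4\omega^2$ whenever $g$ survives the round.

Let $q_t$ be the second-order Taylor polynomial at $0$ of $\xi\mapsto(A_g-A_*)(t,x_t,\hat u_t+\xi)$. By (A2), its remainder at $\xi_t$ is at most $\Lambda\rho^{2+\gamma}=\Lambda\omega^2$. Thus Lemma 2 applies with $b=13\Lambda\omega^2$. Let $\mathcal E^g$ be the union of the events $\mathcal E_s$ for this $g$. If $c$ in (5) is small enough, then
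$$\mathbb P(\mathcal E^g)\le CT\big(\Lambda T^3\sqrt m\,\rho^{\gamma/2}\big)^{1/4}\le\frac{\delta}{40\Lambda}.\tag{9}$$

The ensemble for time $t$ is independent of $x_t$. So, outside an event $\mathcal H$ of probability at most $\delta/4$, the implication of Lemma 3 holds at every $(t,x_t)$.

Suppose that $\mathcal B_k$ occurs and $\mathcal H$ does not. Let $\sigma$ be the last error time. At least a fraction $1/(10\Lambda)$ of $\mathcal S_k$ satisfies $|\nabla q_\sigma(0)|>\omega$. Take any such $g$, and let $s\ge\sigma$ be the last time at which $|\nabla q_s(0)|>\omega$.

For every $t>s$, we have $|\nabla A_*|\le4\omega$ and $|\nabla A_g|\le5\omega$ at $(t,x_t,\hat u_t)$. By (2), both advantages there lie in $[0,25\Lambda\omega^2/2]$, so $|q_t(0)|\le b$. Consequently, either $g$ is discarded or $\mathcal E^g$ occurs.

Let $\phi_k$ be the fraction of $\mathcal S_k$ that is discarded. We have shown that
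$$\phi_k\ge\frac{\mathbf 1_{\mathcal B_k}-\mathbf 1_{\mathcal H}}{10\Lambda}-\frac1{|\mathcal S_k|}\sum_{g\in\mathcal S_k}\mathbf 1_{\mathcal E^g}.$$
Taking expectations and using (9) gives
$$\mathbb P(\mathcal B_k)\le10\Lambda\,\mathbb E\phi_k+\delta/2.$$

**Summing over rounds.** Since $g_*$ survives,
$$\sum_k\phi_k\le-\sum_k\ln(1-\phi_k)\le\ln|\mathcal G|.$$
Therefore
$$\frac1N\sum_{k=1}^N\mathbb P(\mathcal B_k)\le\frac{10\Lambda\ln|\mathcal G|}{N}+\frac\delta2\le\delta.$$
The feedback $\pi_k$ is independent of the initial state drawn in round $k$. By (8), its failure probability on a fresh initial state is at most $\mathbb P(\mathcal B_k)$. Averaging over $k$ proves the theorem. ∎

## Appendix B. Proofs of the Lower Bounds

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. We choose a small universal $\kappa\in(0,1)$, and then a small universal $\tau<\kappa/16$. Put
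$$\beta(u)=\chi(|u|),\qquad \psi(r)=1-\chi(4r/\kappa),\qquad \nu(r)=r\chi(r/\tau),\qquad \varepsilon_0=\kappa^2/4.$$
Note that $|\nu|\le2\tau$, and that $\psi=0$ wherever $\nu\ne0$.

If $v$ is uniform in $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality gives, for fixed $|u|\le2$ and fixed $s\in\mathbb R^d$,
$$\mathbb P(|v\cdot u|\ge\tau)\le2e^{-d\tau^2/8},\qquad \mathbb P(|s-v|\le1/4)\le e^{-d/8}.\tag{10}$$

### B.1 Construction for Theorem 2

The state moves down a binary tree. At node $a$, the optimal control points in a hidden direction $v_a$ and leads to the child $a1$. An uninformed control leads to $a0$. The term of the cost that reveals $v_a$ is charged only at node $a011$. To find that node, an algorithm must first find both $v_{a0}$ and $v_{a01}$.

Let $d=\lceil CT\rceil$ with $C$ large. For every binary word $a$ of length at most $T$, draw $c_a$ and $v_a$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Call the draw *separated* if $|c_a-c_{a'}|\ge1$ for all $a\ne a'$. Separation fails with probability at most $4^{T+1}e^{-d/8}$. The family consists of the separated draws.

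Define outer, middle and inner cutoffs
$$o_a(s)=\chi(8|s-c_a|),\qquad h_a(s)=\chi(16|s-c_a|),\qquad i_a(s)=\chi(32|s-c_a|).$$
Each equals $1$ on the support of the next. Cutoffs of different words have disjoint supports. With sums over words of length $t$, define
$$\begin{aligned}
G_t(s,u)&=\sum_a\Big[o_a(s)\,c_{a0}+i_a(s)\beta(u)\psi(v_a\cdot u)\,(c_{a1}-c_{a0})\Big],\\
U_t(s,u)&=\sum_a\Big[\tfrac12\kappa^2h_a(s)^2-\kappa h_a(s)\beta(u)\big(v_a\cdot u-\nu(v_a\cdot u)\big)\Big],\\
P_t(s,u,s')&=-\sum_a\kappa h_a(s)\beta(u)\,\nu(v_a\cdot u)\,h_{a011}(s').
\end{aligned}$$
For $t>T-3$, replace $h_{a011}$ by $1$. For $t<0$, put $G_t(s,u)=s$ and $U_t=P_t=0$.

Let $s_{t+1}=G_t(s_t,u_t)$. The state is
$$x_t=(s_{t-3},u_{t-3},u_{t-2},u_{t-1})\in\mathbb R^{4d},\qquad x_0=(c_\emptyset,0,0,0).$$
It determines $s_{t-2}$, $s_{t-1}$ and $s_t$, and its update has the form $a_t(x)+Bu$. The costs are
$$\ell_t=U_{t-1}+P_{t-3},\qquad M=U_{T-1}+P_{T-3}+P_{T-2}+P_{T-1},$$
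where $U_j$ is evaluated at $(s_j,u_j)$ and $P_j$ at $(s_j,u_j,s_{j+3})$.

### B.2 Regularity

We claim that, from every state, the optimal control is
$$\pi^*_t(s_t)=\kappa\sum_{|a|=t}h_a(s_t)v_a.$$

First, if all controls after time $t$ follow $\pi^*$, then for every $u_t$,
$$\tfrac12|u_t|^2+U_t+P_t=R_t(s_t,u_t),\tag{11}$$
where
$$R_t(s,u)=\tfrac12|u|^2+\sum_{|a|=t}\Big[\tfrac12\kappa^2h_a(s)^2-\kappa h_a(s)\beta(u)\,v_a\cdot u\Big].$$
This is immediate for $t>T-3$. Otherwise, suppose that $h_a(s_t)\nu(v_a\cdot u_t)\ne0$. Then $o_a(s_t)=1$ and $\psi(v_a\cdot u_t)=0$, so $s_{t+1}=c_{a0}$. Following $\pi^*$ gives $s_{t+2}=c_{a01}$ and $s_{t+3}=c_{a011}$. Thus $h_{a011}(s_{t+3})=1$ whenever this factor matters, which proves (11).

Both $R_t(s,\cdot)$ and its gradient vanish at $\pi^*_t(s)$. For small $\kappa$, its Hessian is within $\frac14$ of $I$.

Now use backward induction, and assume that $\pi^*$ is optimal after time $t$. By (11), the terms with indices $j>t$ sum to zero. Up to terms independent of $u$, the cost of applying $u$ and then following $\pi^*$ is
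$$R_t(s_t,u)+P_{t-2}(s_{t-2},u_{t-2},s_{t+1})+P_{t-1}(s_{t-1},u_{t-1},s_{t+2}).\tag{12}$$
Here $s_{t+1}=G_t(s_t,u)$ and, when it is needed, $s_{t+2}=G_{t+1}(s_{t+1},\pi^*_{t+1}(s_{t+1}))$.

Each of the last two terms in (12) is a coefficient of size at most $2\kappa\tau$ times a function of $u$ whose derivatives are bounded in terms of $\kappa$ alone. For small $\tau$, their total Hessian has norm at most $\frac14$.

These two terms are also constant near $u=\pi^*_t(s_t)$. If every $i_a(s_t)$ vanishes, then $G_t(s_t,\cdot)$ is constant. Otherwise $h_a(s_t)=1$ for the relevant word, so $\pi^*_t=\kappa v_a$, and $\beta(u)\psi(v_a\cdot u)=1$ near that point.

Hence (12) has Hessian between $\frac12I$ and $\frac32I$ and is minimized at $\pi_t^*$. This proves the claim and (A1).

The data, $\pi^*$, $V$ and (12) are obtained from a bounded number of compositions of the displayed functions. In each sum over words, at most one term is locally nonzero. The derivative bounds and (A2) therefore hold with a universal $\Lambda$.

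Finally, consider a stationary point of $J$, written in the form (1). Stationarity in $u_{T-1}$ forces the last advantage to vanish. Since $A^*\ge0$, its derivative in $x$ then vanishes as well. Repeating this argument backward shows that all advantages vanish, so the point is optimal.

### B.3 Hardness

Let $\mathcal D$ be the smallest set of words that contains $\emptyset$ and contains $a0$ and $a01$ whenever $a\in\mathcal D$ and $|a|\le T-3$. Different sequences of the blocks $0$ and $01$ give different words. Hence $D=|\mathcal D|$ satisfies
$$2^{\lfloor(T-1)/2\rfloor}\le D\le2^T.$$

Declare $v_a$ and $c_{a1}$ *unknown* for $a\in\mathcal D$, and give all other vectors to the algorithm. The advantages of the separated completions form an admissible class. This class contains $A^*$, has at most $2^{2Dd}$ members, and is determined by the given vectors. So the algorithm may be given the class too.

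By the chain rule, one model evaluation reduces to at most seven *elementary queries*. Each asks for one of $G_t,U_t,P_t$, with its derivatives, at one point. We answer elementary queries with a simulator. It looks for the first word $a$ of length $t$ such that $c_a$ is known and $|s-c_a|\le\frac14$. If there is none, it answers zero. Otherwise it uses only the term for $a$, as follows.

- **Query to $G_t$.** If $v_a$ is known, it reveals $c_{a1}$ and answers exactly. Otherwise it sets $\psi=0$.
- **Query to $U_t$.** If $v_a$ is known, it answers exactly. Otherwise it sets $v_a\cdot u-\nu(v_a\cdot u)=0$.
- **Query to $P_t$.** If $t>T-3$ or $c_{a011}$ is known, it reveals $v_a$ and answers exactly. Otherwise it answers zero.

Call a query a *hit* if $s$ or $s'$ is within $\frac14$ of an unknown $c_a$, or if $|u|\le2$ and $|v_a\cdot u|\ge\tau$ for an unknown $v_a$. For a separated draw, the simulated and true answers agree until the first hit.

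The simulator uses only known vectors. Given its transcript, the unknown vectors therefore remain independent and uniform. Suppose that the algorithm makes fewer than $D$ elementary queries, and count its output $u_0$ as one more. By (10), a hit or a failure of separation has probability at most
$$4D^2e^{-d\tau^2/8}+4^{T+1}e^{-d/8}\le0.1.$$

Let $a\in\mathcal D$ with $|a|\le T-3$. The vector $v_a$ is revealed only after $c_{a011}$. That vector is revealed only after $v_{a01}$ and $c_{a01}$, and $c_{a01}$ only after $v_{a0}$. By induction, $v_\emptyset$ is revealed only after all other $v_a$ with $a\in\mathcal D$. Each elementary query reveals at most one vector, so $v_\emptyset$ is still unknown at the end.

Thus, with probability at least $0.9$, the draw is separated and the true run outputs $u_0$ with $|u_0|>2$ or $|v_\emptyset\cdot u_0|<\tau$. Its excess cost is then at least
$$R_0(c_\emptyset,u_0)\ge\kappa^2/2-\kappa\tau>\varepsilon_0.$$
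Averaging over draws gives one problem on which the algorithm fails with probability at least $0.9$. This proves Theorem 2. ∎

### B.4 Proof of Theorem 3

Let the state consist of $T$ blocks in $\mathbb R^m$, and let $f_t$ write $u_t$ into block $t$. Put $L_t=|u_t|^2/2$ and $y_t=2^tu_t$. For $v_0,\dots,v_{T-1}\in\{\pm m^{-1/2}\}^m$, define $e_t=\beta(y_t)\psi(v_t\cdot y_t)$ for $t<T$, and
$$M=\sum_{t=0}^{T-1}4^{-t}\Big[\tfrac12\kappa^2-\kappa\beta(y_t)\big(v_t\cdot y_t-(1-e_{t+1})\,\nu(v_t\cdot y_t)\big)\Big].$$
The *true* problem has $e_T=0$, and the *ideal* problem has $e_T=1$. The candidates are the advantages of the $2^{mT}$ ideal problems.

We show by backward induction that $y_t=\kappa v_t$ is optimal in the ideal problem. If the later controls have this form, then $e_{t+1}=1$. Up to a constant, the cost as a function of $u_t$ is
$$4^{-t}\Big[\tfrac12|y_t|^2+\tfrac12\kappa^2-\kappa\beta(y_t)\,v_t\cdot y_t-4\kappa\beta(y_{t-1})\,\nu(v_{t-1}\cdot y_{t-1})\,e_t\Big],$$
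where the last term is absent for $t=0$. For small $\kappa$ and $\tau$, its Hessian in $u_t$ lies between $\frac12I$ and $\frac32I$. Since $e_t=1$ near $y_t=\kappa v_t$, that point is the minimizer. So (A1) holds with $\Lambda=2$, and the ideal optimal cost is $0$.

The two terminal costs differ by at most $2\kappa\tau4^{1-T}$. The two advantages therefore differ by at most $16\kappa\tau4^{-T}\le4^{-T}$. The controls $y_t=\kappa v_t$ also have cost $0$ in the true problem.

Now draw the $v_t$ independently and uniformly. Suppose that a queried state satisfies, for every $t$, either $|y_t|>2$ or $|v_t\cdot y_t|<\tau$. Near that state, the true $M$ equals the constant $\sum_t4^{-t}\kappa^2/2$.

Run the algorithm with this constant as its terminal cost, and count its output as one more query. These queries are independent of the $v_t$. By (10), with $c=\tau^2/8$, all of them satisfy the condition above with probability at least $0.9$. On that event, the run coincides with the true one, and its output has true cost at least
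$$\kappa^2/2-\kappa\tau-2\kappa\tau>\varepsilon_0.$$
The true optimal cost is at most $0$, so the output is not $\varepsilon_0$-optimal. Averaging over the $v_t$ completes the proof. ∎

## References

1. X. Zhang, J. Long, W. Hu, W. E, J. Han. Progressive optimal path sampling for closed-loop optimal control design with deep neural networks. *J. Mach. Learn.* 4(4):223–263, 2025. arXiv:2209.04078.
2. T. Nakamura-Zimmerer, Q. Gong, W. Kang. Adaptive deep learning for high-dimensional Hamilton–Jacobi–Bellman equations. *SIAM J. Sci. Comput.*, 2021.
3. W. Kang, Q. Gong, et al. Algorithms of data development for deep learning and feedback design. arXiv:1912.00492.
4. J. Han, W. E. Deep learning approximation for stochastic control problems. arXiv:1611.07422.
5. S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
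6. D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
7. M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. *COLT*, 2025.
8. T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.
9. Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.
10. S. S. Du, J. D. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. *NeurIPS*, 2020.
11. N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
12. A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
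13. S. S. Du, S. M. Kakade, R. Wang, L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
14. G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
15. K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.
16. V. Roulet, S. Srinivasa, M. Fazel, Z. Harchaoui. Complexity bounds of iterative linear quadratic optimization algorithms for discrete time nonlinear control. arXiv:2204.02322.
17. F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 2013.
18. J. Han, A. Jentzen, W. E. Solving high-dimensional partial differential equations using deep learning. *PNAS*, 2018.
19. N. Nüsken, L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. *Partial Differ. Equ. Appl.*, 2021.
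20. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
21. W. Dabney, G. Ostrovski, A. Barreto. Temporally-extended ε-greedy exploration. *ICLR*, 2021.
22. N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.
23. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
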